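# Vanishing line search tolerances in proximal gradient schemes for ℓ₁-regularized problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a proximal gradient method with safeguarded steplengths, such as those of Barzilai–Borwein type, whose Armijo test is relaxed by tolerances $\xi_k\ge0$. Its limit points are known to be stationary if the tolerances are summable, or if they vanish and the reference values are nonincreasing. For ℓ₁-regularized problems in $\mathbb R^n$ with bounded level sets, we obtain two further conditions. If the differentiable part is of class $C^{\max\{2,n-1\}}$, then $\xi_k\to0$ alone is enough. If its Hessian is locally $\theta$-Hölder and the stationary limit points satisfy strict complementarity, then $\sum_k\xi_k^{1+\theta}<\infty$ is enough in every dimension. Counterexamples, with steplengths chosen freely between two distinct safeguards, show that $\xi_k\to0$ is necessary, that the order $n-1$ cannot be lowered for $n\ge3$, and that the exponent $1+\theta$ cannot be raised for $n>3+\theta$.

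## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f_0(x)+\lambda\|x\|_1, \tag{1}$$

with $f_0$ continuously differentiable, possibly nonconvex, and $\lambda\ge0$. It is an instance of

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x), \tag{2}$$

where $f_1$ is proper, convex and lower semicontinuous, and $f_0$ is $C^1$ near $\overline{\operatorname{dom}f_1}$. We consider the line search based proximal gradient method [5, 20] in the nonmonotone form given by Crisci, Rebegoldi, Toraldo and Viola [6].

**Algorithm 1.** Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\gamma\in[0,1]$, $\sigma,\beta\in(0,1)$ and $x^{(0)}\in\operatorname{dom}f_1$. For $k=0,1,\dots$:

1. Select a steplength $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a tolerance $\xi_k\ge0$.
2. Set $y^{(k)}=\operatorname{prox}_{\alpha_kf_1}(x^{(k)}-\alpha_k\nabla f_0(x^{(k)}))$, $d^{(k)}=y^{(k)}-x^{(k)}$, and
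$$\Delta_k=f_1(x^{(k)})-f_1(y^{(k)})-\nabla f_0(x^{(k)})^Td^{(k)}-\frac{\gamma}{2\alpha_k}\|d^{(k)}\|^2. \tag{3}$$
3. Let $\nu_k$ be the largest $\nu\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x^{(k)}+\nu d^{(k)})\le f(x^{(k)})+\xi_k-\sigma\nu\Delta_k, \tag{4}$$
and set $x^{(k+1)}=x^{(k)}+\nu_kd^{(k)}$.

The tolerance lets the method accept Barzilai–Borwein (BB) steps [2, 6] that increase the objective. The convergence theorem [6, Theorem 4.2] states that every limit point is stationary if

$$\xi_k\to0\qquad\text{and}\qquad f(x^{(k+1)})+\xi_{k+1}\le f(x^{(k)})+\xi_k\quad\text{for all }k. \tag{5}$$

The second requirement is condition (37) of [6] in its weakest form, and comes from [9, 10]. Nonincreasing reference values are built into the max rule [12] and the average rule [23]. They also underlie the later analyses of these rules without global Lipschitz continuity [8, 13] and under the Kurdyka–Łojasiewicz inequality [14, 17]. The classical alternative is to require $\sum_k\xi_k<\infty$ [19].

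Tolerances outside these two classes have been proposed for escaping spurious local minima [1, 11]. The closest result for them is due to Grapiglia and Sachs [11], who obtain $\liminf_k\|\nabla f(x^{(k)})\|=0$ from $\xi_k\to0$ for unconstrained problems with a Lipschitz gradient and an objective bounded below. This does not exclude nonstationary limit points. We are not aware of earlier work that determines when they occur.

We prove the following for problem (1), when either the level sets or the iterates are bounded.

* If $f_0\in C^{\max\{2,n-1\}}$, the second requirement in (5) can be deleted (Theorem 3.2). For $n\ge3$ this is one derivative less than the Morse–Sard theorem needs.
* If $f_0\in C^{2,\theta}$, with $0<\theta\le1$, then (5) can be replaced by $\sum_k\xi_k^{1+\theta}<\infty$ in every dimension. For $\lambda>0$ we assume strict complementarity at the stationary limit points (Theorem 4.1).

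Both results hold for all steplengths allowed by Algorithm 1, including the safeguarded BB-like rules of [6]. In that generality they are sharp when $\alpha_{\min}<\alpha_{\max}$. Every nonvanishing tolerance sequence fails on some $C^\infty$ problem (Proposition 5.1). The order $n-1$ is optimal for $n\ge3$, and the exponent $1+\theta$ is optimal for $n>3+\theta$ (Theorem 5.1).

Section 2 collects basic estimates. Sections 3 and 4 contain the convergence results, Section 5 the counterexamples, and Section 6 the remaining questions. Two technical proofs are deferred to the Appendix.

## 2. Preliminaries

A point $x$ is *stationary* for (2) if $-\nabla f_0(x)\in\partial f_1(x)$. For $0<\theta\le1$, the class $C^{m,\theta}$ consists of the $C^m$ functions whose derivatives of order $m$ are locally $\theta$-Hölder. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. We set

$$f^{(k)}=f(x^{(k)}),\qquad \underline f=\liminf_k f^{(k)},\qquad \overline f=\limsup_k f^{(k)}.$$

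We use the Morse–Sard theorem in the following form [15]: the critical values of a real $C^m$ function, $m\ge1$, on an open subset of a Euclidean space of dimension at most $m$ have measure zero.

The optimality condition for $y^{(k)}$ and the subgradient inequality give

$$w^{(k)}:=-\frac{d^{(k)}}{\alpha_k}-\nabla f_0(x^{(k)})\in\partial f_1(y^{(k)}),\qquad \Delta_k\ge\frac{\|d^{(k)}\|^2}{2\alpha_{\max}}. \tag{6}$$

By convexity of $f_1$, for $0<\nu\le1$,

$$f(x^{(k)}+\nu d^{(k)})\le f^{(k)}-\nu\Delta_k+\nu\|d^{(k)}\|\max_{0\le t\le\nu}\|\nabla f_0(x^{(k)}+td^{(k)})-\nabla f_0(x^{(k)})\|. \tag{7}$$

In particular, the line search terminates. The next lemma follows the standard reasoning of [5, 6].

**Lemma 2.1.** *Let $x^{(k)}\to\bar x$ along an infinite index set $K$.*

*(i) If $\nu_k\Delta_k\to0$ along $K$, then $\bar x$ is stationary, and $\Delta_k\to0$ and $f^{(k)}\to f(\bar x)$ along $K$.*

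*(ii) In any case, $\underline f<+\infty$ and $\overline f>-\infty$.*

*Proof.* By continuity of the proximal map in both arguments, $y^{(k)}$ and $w^{(k)}$ are bounded along $K$. The segments $[x^{(k)},y^{(k)}]$, $k\in K$, thus lie in a compact set on which $\nabla f_0$ is uniformly continuous.

(i) If $\Delta_k\ge\varepsilon>0$ on a subsequence, (7) bounds $\nu_k$ away from zero there, which contradicts the hypothesis. Hence $\Delta_k\to0$, and (6) gives $y^{(k)}\to\bar x$ and $w^{(k)}\to-\nabla f_0(\bar x)$. The graph of $\partial f_1$ is closed, so $\bar x$ is stationary. Lower semicontinuity and the inequality $f_1(y^{(k)})\le f_1(\bar x)+(y^{(k)}-\bar x)^Tw^{(k)}$ yield $f_1(y^{(k)})\to f_1(\bar x)$. Finally, $f_1(x^{(k)})-f_1(y^{(k)})\to0$ by (3).

(ii) The function $f$ is bounded below on bounded sets, so $\overline f>-\infty$. Since $f_1(y^{(k)})\le f_1(x^{(0)})+(y^{(k)}-x^{(0)})^Tw^{(k)}$, the values $f(y^{(k)})$ are bounded along $K$, and $\Delta_k=f^{(k)}+O(1)$ there. If $f^{(k)}\to+\infty$, then (4) accepts $\nu=1$ for large $k\in K$. This makes $f^{(k+1)}=f(y^{(k)})$ bounded along $K$, a contradiction. □

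**Lemma 2.2.** *Let $\xi_k\to0$ and let the iterates have a limit point. If $\underline f=\overline f$, then this value is finite and every limit point is stationary.*

*Proof.* Finiteness follows from Lemma 2.1(ii). Then $\sigma\nu_k\Delta_k\le f^{(k)}-f^{(k+1)}+\xi_k\to0$, and Lemma 2.1(i) applies. □

Condition (5) forces $\underline f=\overline f$, so Lemma 2.2 contains [6, Theorem 4.2]. It also covers summable tolerances, for which $f^{(k)}+\sum_{j\ge k}\xi_j$ is nonincreasing. We shall obtain $\underline f=\overline f$ without either condition, in the following setting.

**Assumption 2.1.** The tolerances tend to zero, the iterates have a limit point, and $\{x^{(k)}:f^{(k)}\le c\}$ is bounded for each $c\in\mathbb R$.

For problem (1), the last requirement is automatic if $\lambda>0$ and $f_0$ is bounded below.

## 3. Convergence under vanishing tolerances

### 3.1. The general composite case

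Call $k$ an *ascent index* if $f^{(k+1)}>f^{(k)}$, and let $\mathcal A$ be the set of limit points of the iterates along ascent indices. The next result adapts a level crossing argument that goes back to Nurminskii [16] and is familiar in stochastic approximation [3].

**Theorem 3.1.** *Under Assumption 2.1, all points of $\mathcal A$ are stationary for (2), and $(\underline f,\overline f)\subseteq f(\mathcal A)$. If $f(\mathcal A)$ has empty interior, then $f^{(k)}$ has a finite limit and every limit point is stationary.*

*Proof.* At an ascent index, (4) gives $\sigma\nu_k\Delta_k\le\xi_k$, so Lemma 2.1(i) applies to every point of $\mathcal A$. If $\underline f<c<\overline f$, infinitely many $k$ satisfy

$$f^{(k)}\le c<f^{(k+1)}\le f^{(k)}+\xi_k.$$

The corresponding iterates are bounded and their values tend to $c$. Any of their limit points lies in $\mathcal A$ and, by Lemma 2.1(i), has value $c$. The last assertion follows from Lemma 2.2. □

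The condition on $f(\mathcal A)$ holds if $f$ is convex. It also holds if $f$ is semialgebraic, since a lower semicontinuous semialgebraic function takes finitely many values on its stationary points [4].

### 3.2. The polyhedral case

For smooth $f$ of class $C^n$, one can combine Theorem 3.1 directly with the Morse–Sard theorem. We save one derivative by using the fact that an ascent step requires curvature.

**Theorem 3.2.** *Let $f_1$ be polyhedral, as in problem (1), and let $f_0\in C^m$ with $m=\max\{2,n-1\}$. Under Assumption 2.1, $f^{(k)}$ has a finite limit and every limit point of Algorithm 1 is stationary.*

*Proof.* By Theorem 3.1, it suffices to show that $f(\mathcal A)$ has measure zero.

The domain of $f_1$ is a finite union of relatively open convex sets on each of which $f_1$ is affine. For (1), these are the sets with a fixed sign pattern. The restriction of $f$ to such a set is $C^m$, and the stationary points in the set are critical for the restriction. By the Morse–Sard theorem, the sets of dimension at most $n-1$ contribute a null set of values.

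Now let $\bar x\in\mathcal A$ lie in a set of dimension $n$. We claim that $\nabla^2f(\bar x)\ne0$. Otherwise $\nabla f_0$ is Lipschitz near $\bar x$ with constant at most $1/(2\alpha_{\max})$. Along ascent indices with $x^{(k)}\to\bar x$ we have $d^{(k)}\to0$, so (6) and (7) eventually give $f^{(k+1)}\le f^{(k)}$. This is impossible.

We can therefore choose orthogonal coordinates $(u,v)\in\mathbb R^{n-1}\times\mathbb R$ with $\partial^2_{vv}f(\bar x)\neq0$. Near $\bar x$, the equation $\partial_vf=0$ defines a $C^{m-1}$ graph $v=\phi(u)$. The function $g(u)=f(u,\phi(u))$ satisfies

$$\nabla g(u)=\nabla_uf(u,\phi(u)).$$

The right-hand side is $C^{m-1}$, so $g$ is a $C^m$ function of $n-1$ variables, and its critical values form a null set. They include the values of $f$ at all stationary points near $\bar x$. Countably many such neighborhoods cover the remaining part of $\mathcal A$. □

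The quadratic and deblurring problems of [6] satisfy these hypotheses on the data. Tolerances as large as $\xi_k=1/\log(k+2)$ are thus admissible for them, and likewise for every $C^\infty$ function $f_0$ that is bounded below, when $\lambda>0$.

## 4. A dimension-free summability condition

We now fix the smoothness and let $n$ be arbitrary, so that the stationary values may fill an interval. A stationary point $\bar x$ of (1) is called *nondegenerate* if $\lambda=0$, or if strict complementarity holds:

$$|\partial_if_0(\bar x)|<\lambda\quad\text{whenever }\bar x_i=0.$$

**Theorem 4.1.** *Consider problem (1) with $f_0\in C^{2,\theta}$, $0<\theta\le1$. Suppose that Assumption 2.1 holds, that all stationary limit points are nondegenerate, and that*

$$\sum_k\xi_k^{1+\theta}<\infty.$$

*Then $f^{(k)}$ has a finite limit and every limit point of Algorithm 1 is stationary.*

In this section $p=1+\theta$ and $f_0\in C^{2,\theta}$. The proof measures progress on a center manifold, which separates the oscillation of the iterates from their drift. A similar separation is used in the study of gradient descent at the edge of stability [7].

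**Lemma 4.1.** *Let $\bar x$ be a nondegenerate stationary point. There are an open ball $U$ centered at $\bar x$, a map $\pi:U\to\mathbb R^n$ and a constant $C\ge1$ with the following properties. If $x^{(k)}\in U$ and $F_k=f(\pi(x^{(k)}))$, then*

$$\nu_k\ge1/C,\qquad\|x^{(k)}-\pi(x^{(k)})\|^2\le C\Delta_k,\qquad|f^{(k)}-F_k|\le C\Delta_k. \tag{8}$$

*If also $x^{(k+1)}\in U$ and $s_k=\|\pi(x^{(k+1)})-\pi(x^{(k)})\|$, then*

$$s_k^2\le C\Delta_k,\qquad-C(s_k^2+\Delta_k^p)\le F_{k+1}-F_k\le-s_k^2/C+C\Delta_k^p. \tag{9}$$

*Proof.* This is proved in Appendix A. □

The error $\Delta_k^p$ in (9) is not directly controlled by the tolerances. We replace it with $\xi_k^p$ by correcting $f\circ\pi$.

**Lemma 4.2.** *In the setting of Lemma 4.1, for every $M>0$ there are $\varepsilon,C_M>0$ and $V:U\to\mathbb R$ such that, if $x^{(k)}\in U$ and $\Delta_k\le\varepsilon$, then*

$$|V(x^{(k)})-f^{(k)}|\le2C\Delta_k,$$

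*and, if also $x^{(k+1)}\in U$,*

$$V(x^{(k+1)})\le V(x^{(k)})-Ms_k\Delta_k+C_M\xi_k^p.$$

*Proof.* Put $E_k=f^{(k)}-F_k$, $\eta_k=\xi_k+Cs_k^2$ and $c=\sigma/(3C)$. If $C\varepsilon^\theta\le c$, then (4), (8) and (9) give

$$E_{k+1}\le E_k-2c\Delta_k+\eta_k.$$

The increasing function $\Phi(t)=\operatorname{sign}(t)|t|^p$ satisfies $\Phi(t)-\Phi(t-b)\ge2^{1-p}b^p\ge b^p/2$ for $b\ge0$. If $\eta_k\le c\Delta_k$, it follows that $\Phi(E_{k+1})\le\Phi(E_k)-(c\Delta_k)^p/2$. Otherwise $\Delta_k$, $|E_k|$ and $\max\{E_{k+1},0\}$ are all $O(\eta_k)$. In both cases,

$$\Phi(E_{k+1})\le\Phi(E_k)-\tfrac12c^p\Delta_k^p+C_1(\xi_k^p+s_k^{2p}),$$

where $C_1$ depends only on $C$, $\sigma$ and $p$.

Choose $L$ with $Lc^p/2-C\ge CM^2/2$, and define

$$V=f\circ\pi+L\,\Phi(f-f\circ\pi).$$

Reduce $\varepsilon\le1$ until $L(C\varepsilon)^\theta\le1$ and $LC_1(C\varepsilon)^\theta\le1/(2C)$. The first assertion then follows from (8). By (9),

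$$V(x^{(k+1)})-V(x^{(k)})\le-\frac{s_k^2}{2C}-\frac{CM^2}{2}\Delta_k^p+LC_1\xi_k^p\le-Ms_k\Delta_k^{p/2}+LC_1\xi_k^p.$$

Since $p\le2$ and $\Delta_k\le1$, we have $\Delta_k^{p/2}\ge\Delta_k$. □

The iterates may pass from one ball to another arbitrarily often. The freedom to take $M$ large will pay for these changes.

*Proof of Theorem 4.1.* By Lemma 2.2, it suffices to rule out the existence of $c\in(\underline f,\overline f)$.

*Choice of constants.* The set $S$ of stationary limit points with value $c$ is compact, and it is nonempty by Theorem 3.1. Cover it by finitely many balls from Lemma 4.1, with a common constant $C$. Choose $\delta>0$ so that every closed ball of radius $14\delta$, centered within distance $\delta$ of $S$, lies in one of them.

Apply Lemma 4.2 to each ball with $M=4C/\delta$, and take common constants $\varepsilon$ and $C_M$. Reduce $\varepsilon$ so that $C\varepsilon\le\delta^2$, $2\alpha_{\max}\varepsilon\le\delta^2$, and, for large $k$,

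$$\Delta_k\le\varepsilon,\quad|f^{(k)}-c|\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(x^{(k)},S)\le\delta.$$

Then choose $\tau\in(0,\varepsilon]$ so that, for large $k$,

$$|f^{(k)}-c|\le\tau,\quad|f^{(k+1)}-c|\le\tau\quad\Longrightarrow\quad\Delta_k\le\varepsilon.$$

Both choices are possible. Otherwise there would be a convergent subsequence with $\nu_k\Delta_k\to0$ and $f^{(k)}\to c$ that violates Lemma 2.1(i).

*Upward crossings.* Take $a<b$ in $(c-\tau,c+\tau)\cap(\underline f,\overline f)$. There are arbitrarily late pairs $k'<k''$ with

$$f^{(k')}\le a,\qquad a<f^{(k)}<b\quad(k'<k\le k''),\qquad f^{(k''+1)}\ge b.$$

Along these pairs, $f^{(k')}\to a$, while $f^{(k'')}$ and $f^{(k''+1)}$ tend to $b$. Both $k'$ and $k''$ are ascent indices, so $\Delta_{k'},\Delta_{k''}\to0$ by Lemma 2.1(i). For a sufficiently late pair, every $k\in[k',k'']$ satisfies $\Delta_k\le\varepsilon$, $\|d^{(k)}\|\le\delta$ and $\operatorname{dist}(x^{(k)},S)\le\delta$. We claim that

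$$f^{(k'')}-f^{(k')}\le2C(\Delta_{k'}+\Delta_{k''})+C_M\sum_{k\ge k'}\xi_k^p. \tag{10}$$

In the limit this gives $b\le a$, the required contradiction.

*Proof of (10).* Set $t_0=k'$. Let $t_j$ be the first index in $(t_{j-1},k'']$ with $\|x^{(t_j)}-x^{(t_{j-1})}\|\ge6\delta$, for as long as one exists, say for $j=1,\dots,J$. Let $k_j$ minimize $\Delta_k$ on $[t_{j-1},t_j]$, and put $k_0=k'$ and $k_{J+1}=k''$.

For $0\le j\le J$, the iterates with indices in $[k_j,k_{j+1}]$ are within $14\delta$ of a single iterate of the crossing. They therefore lie in one ball of the cover, whose maps $\pi$ and $V$ we use for these steps. Summing the inequalities of Lemma 4.2, we obtain (10) with the additional term

$$4C\sum_{j=1}^J\Delta_{k_j}-M\sum_{k=k'}^{k''-1}s_k\Delta_k \tag{11}$$

on the right.

For $1\le j\le J$, one of the intervals $[t_{j-1},k_j]$ and $[k_j,t_j]$ has its end iterates at least $3\delta$ apart. A single map $\pi$ is used on that interval, and by (8) it moves each iterate by at most $\delta$. Hence $\sum_{t_{j-1}\le k<t_j}s_k\ge\delta$, and

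$$M\sum_{t_{j-1}\le k<t_j}s_k\Delta_k\ge M\delta\Delta_{k_j}=4C\Delta_{k_j}.$$

Thus (11) is nonpositive. □

## 5. Counterexamples

Throughout this section, $\lambda\ge0$ and the parameters of Algorithm 1 are arbitrary, except that $\alpha_{\min}<\alpha_{\max}$.

It is enough to construct a function $\varphi$ and a bounded sequence $x^{(k+1)}=x^{(k)}-\alpha_k\nabla\varphi(x^{(k)})$, with admissible steplengths and a noncritical limit point, such that

$$\varphi(x^{(k+1)})-\varphi(x^{(k)})+\sigma\alpha_k\|\nabla\varphi(x^{(k)})\|^2\le\xi_k. \tag{12}$$

Indeed, after a translation the closure of the sequence lies in the open positive orthant. Let $f_0$ be $\varphi-\lambda\sum_ix_i$, multiplied by a smooth cutoff equal to one near that closure. Soft-thresholding gives $y^{(k)}=x^{(k+1)}$ and $\Delta_k\le\alpha_k\|\nabla\varphi(x^{(k)})\|^2$. The sequence is thus a run of Algorithm 1 for (1), with $\nu_k=1$ for all $k$.

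### 5.1. Tolerances that do not vanish

**Proposition 5.1.** *Let $n\ge1$, and let $\{\xi_k\}$ be any nonnegative sequence that does not tend to zero. There are a compactly supported $f_0\in C^\infty$, a starting point and steplengths for which Algorithm 1, applied to (1), generates a bounded sequence with a nonstationary limit point.*

*Proof.* It suffices to use one variable. Put $a=\alpha_{\max}$. Choose $\delta>0$ and indices $k_1<k_2<\cdots$ with $\xi_{k_j}\ge6\delta^2/a$, so far apart that $i_j=k_{j+1}-k_j-1$ satisfies $(1-2^{-i_j})a\ge\alpha_{\min}$. Take a smooth $\varphi$ with

$$\varphi(t)=-\frac{t^2}{2a}\ \text{ on }[0,\delta],\qquad\varphi(2\delta)=-\frac{2\delta^2}{a},\qquad\varphi'(2\delta)=\frac{2\delta}{a}.$$

At $t=2^{-i}\delta$, $i\ge0$, the steplength $a$ doubles $t$, and the left side of (12) is negative. At $t=2\delta$, the steplength $(1-2^{-i_j})a$ leads to $2^{1-i_j}\delta$, and the left side of (12) is at most $6\delta^2/a$. Starting from $2^{1-k_1}\delta$, we obtain $x^{(k_j)}=2\delta$ for every $j$. □

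### 5.2. Functions below the smoothness threshold

**Theorem 5.1.** *Let $m\ge1$ be an integer and $0<\theta\le1$, and suppose that $r=m+\theta<n-1$. Set*

$$p=\max\{1,r-1\},\qquad\xi_k=(k+1)^{-1/p}.$$

*There are a compactly supported $f_0\in C^{m,\theta}(\mathbb R^n)$, a starting point and steplengths for which the iterates of Algorithm 1, applied to (1), stay in a compact subset of the open positive orthant and have a nonstationary limit point.*

The choice $m=n-2$, $\theta<1$ shows that Theorem 3.2 is sharp for $n\ge3$. The choice $m=2$ shows that the exponent in Theorem 4.1 is sharp for $n>3+\theta$, since stationary points in an open orthant are nondegenerate.

We need a quantitative version of Whitney's function [22], which is nonconstant on a connected set of critical points. Put $\bar r=\max\{r,2\}$. Let $\psi$ increase from $0$ to $1$, with $\psi'(t)$ proportional to $\max\{1-t^2,0\}^{\bar r-1}$. We denote the coordinate vectors by $e_i$.

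**Lemma 5.1.** *For $m,\theta,r$ as in Theorem 5.1, there are $g\in C^{m,\theta}(\mathbb R^{n-1})$ and a compact connected set $\Gamma$ such that:*

*(i) the derivatives of $g$ of orders $1,\dots,m$ vanish on $\Gamma$;*

*(ii) for $0<\rho\le1$, the set $\Gamma$ can be covered by $O(\rho^{-r})$ balls of radius $\rho$;*

*(iii) $g(u)=\psi(u_1)$ for $u_2\ge4$, and $\Gamma$ contains the points $P^\pm=\pm e_1+5e_2$.*

*Proof.* This is proved in Appendix A. □

The iterates will climb along $\Gamma$ from $P^-$ to $P^+$, slide back down the slope of $\psi$, and repeat this at finer scales. The last coordinate oscillates, and its amplitude selects a family of small wells. Switching between families moves the other coordinates, much as in the ratchet models of statistical physics [18].

*Proof of Theorem 5.1.* Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$.

*Nets and layers.* For $0<\rho\le1/2$, let $\mathcal N_\rho$ consist of a maximal $\rho$-separated subset of $\Gamma$ and the point $P^+-\rho e_1$. It has $O(\rho^{-r})$ points. Since $\Gamma$ is connected, so is the graph joining points of $\mathcal N_\rho$ at distance at most $2\rho$.

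By a volume bound, we can assign colors $c(z)\in\{1,\dots,K\}$ to these points so that distinct points of the same color are more than $10\rho$ apart. Here $K$ depends only on $n$.

Fix $\kappa$ with $2/\kappa\in(\alpha_{\min},\alpha_{\max})$. Take $q<1$ so close to one that

$$q^{K+1}\ge\tfrac12,\qquad(1+q^i)/\kappa\in[\alpha_{\min},\alpha_{\max}]\quad\text{for }|i|\le2K+1.$$

Set $\rho_j=\frac12q^{(K+1)j}$ for $j\ge0$. For $c=0,\dots,K$, *layer $(j,c)$* is the set $|v|=q^c\rho_j$.

*The function.* Let $\chi$ be smooth, equal to one on the ball of radius $4$ about the origin, and supported in the ball of radius $5$. Let $\zeta$ be smooth, equal to one near $1$, and supported in $(q^{1/2},q^{-1/2})$. Define

$$G(u,v)=g(u)+\sum_{j\ge0}\sum_{z\in\mathcal N_{\rho_j}}\zeta\Big(\frac{|v|}{q^{c(z)}\rho_j}\Big)\chi\Big(\frac{u-z}{\rho_j}\Big)\Big[g(z)-g(u)+\tfrac12\rho_j^{\bar r-2}\|u-z\|^2\Big].$$

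The summands have disjoint supports. By Lemma 5.1(i), the derivatives of order $i$ of a summand are $O(\rho_j^{r-i})$ for $0\le i\le m$, and those of order $m$ have uniformly bounded Hölder constants. The series therefore converges in $C^m$. Any two points meet at most two supports, so $G\in C^{m,\theta}$.

Let $L\ge1$ be a Lipschitz constant of $\psi'$. Choose $\varepsilon>0$ with $\varepsilon\alpha_{\max}L\le1-\sigma$, and put

$$\varphi(u,v)=\tfrac\kappa2v^2+\varepsilon G(u,v).$$

Near a point of layer $(j,0)$ we have $G=g(u)$. Near a point of layer $(j,c(z))$ with $\|u-z\|<4\rho_j$, where $z\in\mathcal N_{\rho_j}$, we have

$$G=g(z)+\tfrac12\rho_j^{\bar r-2}\|u-z\|^2.$$

In both cases $\partial_v\varphi=\kappa v$, so the steplength $(1+q^i)/\kappa$ sends $v$ to $-q^iv$. In one step we can thus stay on a layer, change its color, or pass from layer $(j,0)$ to any layer $(j+1,c)$.

*The iterates.* Round $j$ starts with $\|u-P^-\|\le2\rho_j$. Fix a simple path $z_1,\dots,z_l$ in the graph on $\mathcal N_{\rho_j}$, with $\|z_1-P^-\|\le\rho_j$ and $z_l=P^+-\rho_je_1$. Below, $C_0$ is a sufficiently large constant independent of $j$.

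For $i=1,\dots,l$, take $\lceil C_0\rho_j^{2-\bar r}\rceil$ steps from layer $(j,c(z_i))$. Each step multiplies $u-z_i$ by $1-\varepsilon\alpha_k\rho_j^{\bar r-2}\in(0,1)$. The phase therefore reduces $\|u-z_i\|$ from at most $3\rho_j$ to at most $\rho_j/2$, which allows the next phase to start.

Then take $\lceil C_0\rho_j^{1-\bar r}\rceil$ steps from layer $(j,0)$. At the start of this phase, $u_2>4$ and $1/4\le u_1\le1-\rho_j/2$. Among the components of $u$, only $u_1$ changes, according to

$$u_1\mapsto u_1-\varepsilon\alpha_k\psi'(u_1).$$

The decrement is less than $1-|u_1|$. It is at least a constant multiple of $\rho_j^{\bar r-1}$ while $|u_1|\le1-\rho_j/2$. The phase thus ends with $-1<u_1\le-1+\rho_j/2$, so that $\|u-P^-\|\le\rho_j\le2\rho_{j+1}$, as round $j+1$ requires.

The last step of each phase moves $v$ to the layer of the next phase. The run starts at $u=P^-$, on the first layer of round $0$.

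The resulting sequence is bounded. In every round, some iterate on layer $(j,0)$ has $|u_1|\le1/2$, and there $\partial_{u_1}\varphi\ge\varepsilon\psi'(1/2)>0$. Hence there is a noncritical limit point.

*The tolerances.* Consider a step from $(u,v)$ to $(u_+,v_+)$ in round $j$. The gradient of $G(\cdot,v)$ is $L$-Lipschitz on $[u,u_+]$, so

$$\varepsilon G(u_+,v)\le\varepsilon G(u,v)-\sigma\alpha_k\|\nabla_u\varphi(u,v)\|^2.$$

Moreover, $G(u_+,v_+)-G(u_+,v)=O(\rho_j^r)$ and $v^2+v_+^2=O(\rho_j^2)$. The left side of (12) is therefore at most a constant multiple of $\rho_j^{\min\{r,2\}}$.

Round $j$ has $O(\rho_j^{2-\bar r-r})$ steps. Since $\rho_j$ decreases geometrically, each index $k$ in that round satisfies

$$k+1=O\big(\rho_j^{2-\bar r-r}\big)=O\big(\rho_j^{-p\min\{r,2\}}\big).$$

Thus (12) holds with right side $C(k+1)^{-1/p}$ for some $C>0$. Replacing $\varphi$ by $t^2\varphi(\cdot/t)$ and $x^{(k)}$ by $tx^{(k)}$, with $t=C^{-1/2}$, removes the constant. □

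## 6. Conclusions

For ℓ₁-regularized problems with bounded level sets, the smoothness of $f_0$ determines how slowly the tolerances may decay. For $f_0\in C^{\max\{2,n-1\}}$ and distinct safeguards, a prescribed tolerance sequence guarantees stationary limit points for all problems and steplengths exactly when it tends to zero. For $f_0\in C^{2,\theta}$ and nondegenerate stationary limit points, the best summability exponent valid in every dimension is $1+\theta$.

Some questions are not settled here. We have not determined the minimal smoothness for $n=2$, or the best summability exponent for smoothness orders strictly between $3$ and $n-1$. We do not know whether Theorem 4.1 needs nondegeneracy. Finally, the steplengths in our counterexamples are not generated by BB rules, so those particular rules might allow weaker hypotheses.

## References

[1] Z. Aminifard and G. N. Grapiglia. A non-monotone line-search method for minimizing functions with spurious local minima. arXiv:2502.19319, 2025.

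[2] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

[5] S. Bonettini, I. Loris, F. Porta, and M. Prato. Variable metric inexact line-search-based methods for nonsmooth optimization. *SIAM J. Optim.*, 26:891–921, 2016.

[6] S. Crisci, S. Rebegoldi, G. Toraldo, and M. Viola. Barzilai–Borwein-like rules in proximal gradient schemes for ℓ₁-regularized problems. *Optim. Methods Softw.*, 2024.

[7] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

[8] A. De Marchi. Proximal gradient methods beyond monotony. arXiv:2211.04827, 2022.

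[9] O. P. Ferreira, M. Lemes, and L. F. Prudente. On the inexact scaled gradient projection method. *Comput. Optim. Appl.*, 81:91–125, 2022.

[10] G. N. Grapiglia and E. W. Sachs. On the worst-case evaluation complexity of non-monotone line search algorithms. *Comput. Optim. Appl.*, 68:555–577, 2017.

[11] G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. *Numer. Algorithms*, 87:779–796, 2021.

[12] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, 23:707–716, 1986.

[13] C. Kanzow and P. Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. *J. Optim. Theory Appl.*, 195:624–646, 2022.

[14] P. Liu, B. Mordukhovich, and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

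[15] A. P. Morse. The behavior of a function on its critical set. *Ann. of Math.*, 40:62–70, 1939.

[16] E. A. Nurminskii. Convergence conditions for nonlinear programming algorithms. *Cybernetics*, 8:959–962, 1972.

[17] Y. Qian, T. Tao, S. Pan, and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385, 2025.

[18] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 361:57–265, 2002.

[19] E. W. Sachs and S. M. Sachs. Nonmonotone line searches for optimization algorithms. *Control Cybernet.*, 40:1059–1075, 2011.

[20] P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117:387–423, 2009.

[21] A. Vanderbauwhede and S. A. van Gils. Center manifolds and contractions on a scale of Banach spaces. *J. Funct. Anal.*, 72:209–224, 1987.

[22] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.

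[23] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 14:1043–1056, 2004.

## Appendix A. Proofs of Lemmas 4.1 and 5.1

*Proof of Lemma 4.1.* All estimates below are uniform in the steplength and the tolerance, for iterates in a small ball $U$ about $\bar x$. The symbol $o(\cdot)$ refers to shrinking $U$. Recall that $p=1+\theta$.

*Step 1: reduction to the nonzero components.* Write $x=(u,z)$, where $z$ contains the components that vanish at $\bar x$. If $\lambda=0$, take $u=x$. The function $\varphi(u)=f(u,0)$ is $C^{2,\theta}$ near $\bar u$, and $\nabla\varphi(\bar u)=0$. For $x=x^{(k)}$, put

$$R=\|\nabla\varphi(u)\|^2+\|z\|.$$

By nondegeneracy, soft-thresholding gives $d^{(k)}=(-\alpha_k\nabla_uf(x),-z)$. Also $\nabla_uf(x)=\nabla\varphi(u)+O(\|z\|)$. Using nondegeneracy again,

$$\Delta_k=\big(1-\tfrac\gamma2\big)\alpha_k\|\nabla_uf(x)\|^2+\lambda\|z\|_1+\nabla_zf_0(x)^Tz-\frac{\gamma}{2\alpha_k}\|z\|^2\asymp R.$$

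Since $\nabla f_0$ is locally Lipschitz, (6) and (7) bound $\nu_k$ away from zero. Hence $t=\nu_k\alpha_k\asymp1$, and the next iterate satisfies

$$u_+-u=-t\nabla\varphi(u)+O(R). \tag{A.1}$$

*Step 2: a center manifold.* We use the classical Lyapunov–Perron construction; see [21]. Translate $\bar u$ to $0$. Let $H=\nabla^2\varphi(0)$, and let $Q$ be the orthogonal projector onto $\ker H$. Fix $\tau>0$ with $\tau\|H\|<1$, and put $A=I-\tau H$. Choose $b>1$ so that $A$ has no eigenvalue other than $1$ in $[b^{-2},b^2]$.

For $\omega\in\{b,b^2\}$, let $X_\omega$ be the space of two-sided sequences with finite norm $\sup_j\omega^{-|j|}\|u_j\|$. The operator

$$(u_j)_j\longmapsto\big(Qu_0,\,(u_{j+1}-Au_j)_j\big)$$

is an isomorphism from $X_\omega$ onto $\ker H\times X_\omega$. To invert it, diagonalize $A$ and sum each scalar recursion from $0$, $-\infty$ or $+\infty$, according as the eigenvalue is equal to, below or above $1$. The inverse stays uniformly bounded if $A$ is replaced by matrices $A_j$ uniformly close to it.

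Cutting off the nonlinear part of $u-\tau\nabla\varphi(u)$ on a small ball gives a map $T$ that agrees with it near $0$. Its derivative $DT$ is globally $\theta$-Hölder, and $\sup\|DT-A\|$ can be made arbitrarily small. By the contraction principle, each $v\in\ker H$ determines a unique $T$-orbit $(u_j(v))_j\in X_b$ with $Qu_0(v)=v$, and this orbit is Lipschitz in $v$. Shifting orbits shows that the graph

$$W=\{u_0(v):v\in\ker H\}$$

is invariant under $T$. It contains $0$.

For $h\in\ker H$, let $(J_j(v)h)_j\in X_b$ solve $y_{j+1}=DT(u_j(v))y_j$ with $Qy_0=h$. For $\|h\|\le1$, the sequences

$$u_j(v')-u_j(v)-J_j(v)(v'-v)\qquad\text{and}\qquad(J_j(v')-J_j(v))h$$

solve the same recursion with $Qy_0=0$ and with forcing terms $O(b^{2|j|}\|v'-v\|^{p})$ and $O(b^{2|j|}\|v'-v\|^\theta)$, respectively. Invertibility in $X_{b^2}$ shows that $u_0(\cdot)$ is $C^{1,\theta}$, with derivative $J_0$. Since $J_0(0)h=h$, the manifold $W$ is tangent to $\ker H$ at $0$.

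Let $P_q$ be the orthogonal projector onto the tangent space at $q\in W$. For $q,q'\in W$ near $0$,

$$P_{q'}-P_q=O(\|q'-q\|^\theta),\qquad(I-P_q)(q'-q)=O(\|q'-q\|^p). \tag{A.2}$$

Put $a=\nabla\varphi(q)$ and take $q'=T(q)=q-\tau a$. Invariance gives $(I-P_{q'})DT(q)P_q=0$. Together with (A.2) and the symmetry of the Hessian, this yields

$$(I-P_q)a=O(\|a\|^p),\qquad P_q\nabla^2\varphi(q)(I-P_q)=O(\|a\|^\theta). \tag{A.3}$$

*Step 3: the projected iterates.* For each $u$, select a nearest point $q\in W$, and set $\pi(x)=(q,0)$ and $w=u-q$. Then $P_qw=0$ and

$$\nabla\varphi(u)=a+\nabla^2\varphi(q)w+O(\|w\|^p). \tag{A.4}$$

Since $P_q\to Q$, we have $(I-Q)a=o(\|a\|)$ and $Qw=o(\|w\|)$. Thus $\nabla\varphi(u)=Qa+Hw+o(\|a\|+\|w\|)$, where $Qa\perp Hw$ and $\|Hw\|\asymp\|w\|$. It follows that

$$\|a\|+\|w\|\asymp\|\nabla\varphi(u)\|\le R^{1/2}.$$

Consequently $\|x-\pi(x)\|^2=O(R)$, and $f(x)-f(\pi(x))=O(\|z\|+\|a\|\|w\|+\|w\|^2)=O(R)$. This proves (8). Moreover, (A.3) and (A.4) give

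$$P_q\nabla\varphi(u)=a+O(R^{p/2}). \tag{A.5}$$

Let $q_+$ and $w_+$ correspond to $u_+$, and put $e=q_+-q$, so that $s_k=\|e\|$. The distance to $W$ is $1$-Lipschitz, so $\|w_+\|\le\|w\|+\|u_+-u\|$. Hence $w_+$ and $e$ are $O(R^{1/2})$, which is the first part of (9).

Apply $P_q$ to the identity $u_+-u=e+w_+-w$. By (A.2),

$$P_q(u_+-u)=P_qe+(P_q-P_{q_+})w_+=e+O(R^{p/2}).$$

Comparing with (A.1) and (A.5), and using $p\le2$, we obtain $e=-ta+O(R^{p/2})$. Finally, (A.2) gives $(I-Q)e=o(\|e\|)$, so $e^THe=o(\|e\|^2)$. Taylor's formula now yields

$$F_{k+1}-F_k=a^Te+o(\|e\|^2)=-\big(t^{-1}+o(1)\big)s_k^2+O(s_kR^{p/2}).$$

Young's inequality and $R\asymp\Delta_k$ give the rest of (9). □

*Proof of Lemma 5.1.* We follow the self-similar pattern of Whitney's construction [22]. Let $B\subset\mathbb R^{n-1}$ be the closed ball of radius $2$ about the origin. Let $g_0$ be a smooth function of $u_1$ alone, equal to $0$ for $u_1\le-1$ and to $1$ for $u_1\ge1$.

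For a large integer $M$, put $N=M^{n-1}$ and $a=N^{-1/r}$. Since $r<n-1$, we have $aM\to0$ as $M\to\infty$. We can therefore place $N$ disjoint balls $B_i=S_i(B)$, where $S_i(u)=c_i+au$, on a cubic grid in the interior of $B$.

Number these balls row by row. Choose disjoint polygonal arcs $\Lambda_0,\dots,\Lambda_N$ that join, respectively, $-2e_1$ to $S_1(-2e_1)$, each $S_i(2e_1)$ to $S_{i+1}(-2e_1)$, and $S_N(2e_1)$ to $2e_1$. Apart from their endpoints, the arcs are to lie in $\operatorname{int}B\setminus\bigcup_iB_i$. This is possible in dimension $n-1\ge2$, by returning through the gaps between rows.

Choose a smooth function $g_1$ that equals

* $g_0$ near the complement of $\operatorname{int}B$;
* $(i-1+g_0\circ S_i^{-1})/N$ near $B_i$;
* $i/N$ near $\Lambda_i$.

These prescriptions agree near the points where the sets meet. For a word $\omega$ in $\{1,\dots,N\}$, let $S_\omega$ be the corresponding composition, and define

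$$g_{l+1}=g_l+N^{-l}\sum_{|\omega|=l}(g_1-g_0)\circ S_\omega^{-1}.$$

For fixed $l$, the summands have disjoint supports. Since $N^{-1}=a^r$ and $m<r$, the functions $g_l$ converge in $C^m$ to a function $g$.

Let $Z=\bigcap_l\bigcup_{|\omega|=l}S_\omega(B)$. By induction, near each point $u\in S_\omega(B\setminus\bigcup_i\operatorname{int}B_i)$ with $|\omega|=l$, the function $g$ equals a constant plus $N^{-l}g_1\circ S_\omega^{-1}$. At such points $\operatorname{dist}(u,Z)\asymp a^l$. Hence

$$\|D^jg(u)\|\le C\operatorname{dist}(u,Z)^{r-j},\qquad u\in B\setminus Z,\quad1\le j\le m+1. \tag{A.6}$$

As $Z$ has empty interior, the derivatives of orders $1,\dots,m$ vanish on $Z$ by continuity. Estimate (A.6) also shows that $D^mg$ is $\theta$-Hölder on $B$. Indeed, if $\|u-u'\|\le\frac12\operatorname{dist}(u,Z)$, use $j=m+1$ along the segment; otherwise use $j=m$ at both points. Near the complement of $\operatorname{int}B$ we have $g=g_0$, so $g\in C^{m,\theta}$.

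The sets

$$\Gamma_l=\bigcup_{|\omega|<l}S_\omega(\Lambda_0\cup\dots\cup\Lambda_N)\ \cup\bigcup_{|\omega|=l}S_\omega(B)$$

are compact, connected and decreasing. Their intersection $\Gamma$ is thus compact and connected. It consists of $Z$ and of arcs near which $g$ is locally constant, which proves (i).

Since $Na>1$, the set $\Gamma_l$ can be covered by

$$O\Big(N^l+\sum_{i<l}N^ia^{i-l}\Big)=O(N^l)=O(a^{-lr})$$

balls of radius $a^l$. This proves (ii).

To obtain (iii), add $\vartheta(u_2)(\psi(u_1)-g_0(u))$ to $g$, where $\vartheta$ is smooth, zero for $u_2\le3$ and one for $u_2\ge4$. This term is $C^{m,\theta}$. It vanishes, together with its derivatives up to order $m$, on $B$ and wherever $|u_1|\ge1$. Finally, append to $\Gamma$ the two polygonal arcs from $\pm2e_1$ through $\pm2e_1+5e_2$ to $P^\pm$. Properties (i) and (ii) are preserved. □
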